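# Steering Suppresses Exploration: Exponential Lower Bounds for Tabular Conditional Language Policies at a Fixed KL Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Language Policy (CLP) trains one steerable model over a distribution of reward weightings. Its theoretical case rests on an example where zero-shot mixing of separately trained experts fails. We prove a separation in the opposite direction, for tabular logits and a fixed KL weight $\alpha$. For every symmetric Dirichlet sampler, we give an instance with two rewards and four responses, one of which is best for both rewards. Under REINFORCE with small square-summable step sizes, with high probability, zero-shot mixing learns this response in constant time (total step size). CLP needs time $\exp(\Theta(1/\alpha))$, and never learns it when $\alpha=0$. Sampling the KL weight as well reduces the time on this instance to $O(\alpha^{-3})$.

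We then consider learners that adapt their weightings arbitrarily, combine score vectors with bounded coefficients, and are not told the coverage of the reference policy. With two rewards, no such learner keeps the number of $\varepsilon$-suboptimal iterates polynomial in the coverage, $1/\varepsilon$ and $1/\alpha$. With one reward, such a learner exists.

## 1 Introduction

Multi-objective finetuning (MOFT) aims for a language model whose trade-off between rewards can be chosen at inference time. Zero-shot methods such as Rewarded Soups (RS) [2] train one expert per reward and interpolate their parameters afterwards. CLP [1] uses the same interpolation but trains through it, drawing a new weighting at every step. Wang et al. [1] support this design with a three-response example in which intermediate weightings call for a response that neither expert produces. They also propose automatic tuning of the weighting sampler as a route to further gains.

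This paper asks what multi-task training gives up in return. We scale down the example of [1] and add one rare response that is best for *both* rewards. Each expert finds this response, but CLP does not, even though its policy class contains the optimum.

The cause is steerability itself. An accurate policy must switch sharply between responses as the weighting changes. When logits are affine in the weighting, two sharp switches force a large logit gap at *every* weighting. A response whose logit has not yet moved then becomes exponentially unlikely everywhere, so no choice of weighting will reveal it.

All our results concern tabular logits and a single prompt. Our contributions are:

1. We show that RS can Pareto-dominate fixed-$\alpha$ CLP by almost the whole reward range for $\exp(\Omega(1/\alpha))$ steps. This holds for each symmetric Dirichlet sampler and all small square-summable step sizes (Section 3.2).
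2. We show that this order is tight on our instance, and that the KL sampler of [1] makes the time there polynomial (Section 3.3).
3. We prove an exponential lower bound for every bounded-coefficient score learner that is not told the coverage, however it tunes its weightings. The same class admits a polynomial guarantee when there is only one reward (Section 4).

## 2 Problem Setup

There is one prompt, a set $\mathcal Y$ of $K$ responses, a full-support reference policy $\pi_{\rm ref}$, and rewards $R:\mathcal Y\to[0,1]^2$. For a weighting $w\in\Delta_2$ and a KL weight $\alpha\in[0,1/2]$, let
$$V_{\alpha,w}(\pi)=(1-\alpha)\,\mathbb E_{y\sim\pi}[w^\top R(y)]-\alpha\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$
For $\alpha>0$, set $B=(1-\alpha)/\alpha$. The maximizer is $\pi^\star_w\propto\pi_{\rm ref}\,e^{Bw^\top R}$, and the suboptimality of $\pi$ is $\alpha\,\mathrm{KL}(\pi\|\pi_w^\star)$.

**Tabular CLP.** CLP keeps one logit table per reward. Let $\theta_y\in\mathbb R^2$ hold the two offsets of response $y$ from its reference logit. The conditioned policy is
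$$\pi_\theta(y\mid w)\propto\pi_{\rm ref}(y)\,e^{z_y(w)},\qquad z_y(w)=w^\top\theta_y .$$
As in the multi-reward experiments of [1], $\alpha$ is fixed unless we say otherwise. CLP maximizes $J(\theta)=\mathbb E_{w\sim\mathcal Q}V_{\alpha,w}(\pi_\theta(\cdot\mid w))$, starting from $\theta^0=0$.

In round $t$ it draws $w_t\sim\mathcal Q$ and $y_t\sim\pi_{\theta^t}(\cdot\mid w_t)$, and takes the REINFORCE step $\theta^{t+1}=\theta^t+\eta_tg_t$, where
$$g_t=\Big((1-\alpha)w_t^\top R(y_t)-\alpha\log\frac{\pi_{\theta^t}(y_t\mid w_t)}{\pi_{\rm ref}(y_t)}-v_t\Big)\psi_t,\qquad \psi_t=\big(e_{y_t}-\pi_{\theta^t}(\cdot\mid w_t)\big)\otimes w_t .$$
Here $\psi_t$ is the score vector and $v_t\in[-1,1]$ is any baseline chosen before $y_t$. The KL term is estimated by the usual sampled log-ratio, so $g_t$ is unbiased for $\nabla J(\theta^t)$. The rows of $\psi_t$ sum to zero, so $\sum_y\theta^t_y=0$ for all $t$.

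**Rewarded Soups.** RS trains table $i$ by the same update with $w_t\equiv e_i$, and then uses the same conditioned policy.

**Notation.** We write $\mathrm{Reg}(\theta,w)=\max_\pi V_{\alpha,w}(\pi)-V_{\alpha,w}(\pi_\theta(\cdot\mid w))$. The *training time* after $t$ steps is $\tau_t=\sum_{j<t}\eta_j$. Norms are Euclidean, and $1/0=\infty$.

## 3 A Counterexample for Multi-Task MOFT

### 3.1 The Instance

Let $\mathcal Q=\mathrm{Dir}(\beta,\beta)$ and $c=\min\{1/2,\ \mathbb E_{\mathcal Q}|w_1-w_2|\}$. For parameters $\delta,p>0$, consider:

| Response | $+$ | $-$ | $0$ | $\star$ |
|---|---|---|---|---|
| $R_1$ | $\delta$ | $0$ | $\delta(1+c)/2$ | $1$ |
| $R_2$ | $0$ | $\delta$ | $\delta(1+c)/2$ | $1$ |
| $\pi_{\rm ref}$ | $(1-p)/3$ | $(1-p)/3$ | $(1-p)/3$ | $p$ |

For $\beta\le1$, which covers the samplers used in [1], we have $c=1/2$. The first three responses are then the counterexample of [1], scaled by $\delta$.

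### 3.2 Rewarded Soups Dominates CLP

**Theorem 1.** Fix $\beta>0$ and $\delta\in(0,1/4)$. There are positive constants $p,\gamma,\Gamma,\alpha_0$ and $\kappa\le1$, depending only on $\beta$ and $\delta$, with the following property. For every $\alpha\in[0,\alpha_0]$ and all deterministic step sizes $\eta_t\ge0$ with $\sum_t\eta_t^2\le\kappa$, each statement below holds with probability at least $1-\delta$.

(a) For all $t$ with $\tau_t\le e^{\gamma/\alpha}$ and all $w$, the CLP policy has $V_{\alpha,w}\le2\delta$.

(b) For all $t$ with $\tau_t\ge\Gamma$ and all $w$, the RS policy has $V_{\alpha,w}\ge1-2\delta$.

Since $\tau_t\le t$, part (a) covers the first $e^{\gamma/\alpha}$ steps, and all steps when $\alpha=0$. The instance does not depend on $\alpha$, so the delay does not come from an exponentially small reference probability.

The proof first shows that CLP solves the three-response problem, a success that [1] observed numerically. It then shows that, from this point on,
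$$\|\nabla_{\theta_\star}J\|\lesssim p\,\big(\|\nabla J\|^2+e^{-\gamma/\alpha}\big).$$
The sum $\sum_t\eta_t\|\nabla J(\theta^t)\|^2$ is bounded because $J$ is bounded. Hence the total drift of the logit of $\star$ is $O(p)$ over an exponentially long time. Full proofs are in the appendices.

### 3.3 Tightness and the Effect of KL Conditioning

The general framework of [1] can also sample the KL weight. Take its default sampler and mixing function with $\alpha_{\min}=\alpha$. Each round then draws $u\sim\mathrm{unif}[0,1]$ and trains the policy proportional to $\pi_{\rm ref}\,e^{uz}$ at KL weight $\alpha_u=1/(1+uB)$. We evaluate the result at $u=1$.

**Theorem 2.** In Theorem 1, $\kappa$ and $\Gamma$ can be chosen so that for $\alpha\in(0,\alpha_0]$ each statement below also holds with probability at least $1-\delta$.

(a) Fixed-$\alpha$ CLP has $\max_w\mathrm{Reg}(\theta^t,w)\le\delta$ whenever $\tau_t\ge e^{\Gamma/\alpha}$.

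(b) CLP with the KL sampler has $\max_w\mathrm{Reg}(\theta^t,w)\le\delta$ whenever $\tau_t\ge\Gamma\alpha^{-3}$.

For example, with $\eta_t$ a small multiple of $(t+1)^{-2/3}$, the numbers of steps needed on this instance are:

| RS | CLP, fixed KL weight | CLP, sampled KL weight |
|---|---|---|
| $O(1)$ | $\exp(\Theta(1/\alpha))$ | $O(\alpha^{-9})$ |

Thus KL sampling can matter even when only one KL weight will be deployed.

## 4 A Lower Bound for Adaptive Weighting Samplers

Theorem 1 fixes the sampler and restricts the step sizes. We now let the learner adapt both.

**Score learners.** A *$G$-bounded score learner* knows $\pi_{\rm ref}$, $\alpha$ and a target accuracy $\varepsilon$, but not $R$. It starts at $\theta^0=0$, and in round $t$ it does the following.

1. It picks any weighting $w_t$.
2. It draws $y_t\sim\pi_{\theta^t}(\cdot\mid w_t)$, or replays a response drawn earlier, and observes the vector $R(y_t)$.
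3. It sets $\theta^{t+1}=\sum_{j\le t}a_{j,t}\psi_j$ for any scalars $|a_{j,t}|\le G$.

All choices may depend on the history and on private randomness. As long as the coefficients are bounded, this covers curricula, adversarial samplers, mini-batches, advantage normalization, PPO clipping, entropy bonuses, moving KL anchors, momentum and restarts.

**Cost.** Following [14], we count suboptimal iterates, and we compare this count with the coverage of the optimal policies:
$$N_\varepsilon=\#\{t:\ \mathbb E_{w\sim\mathrm{unif}(\Delta_2)}\mathrm{Reg}(\theta^t,w)>\varepsilon\},\qquad C^\star=\max_{w,y}\frac{\pi_w^\star(y)}{\pi_{\rm ref}(y)} .$$

**Theorem 3.** There is an absolute constant $\gamma_0>0$ such that the following holds for each $k\ge1$. Let $\alpha,\varepsilon>0$, with $\alpha+\sqrt\varepsilon$ small enough in terms of $k$, and put
$$E=\exp\Big(\frac{\gamma_0}{k(\alpha+\sqrt\varepsilon)}\Big).$$
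For every $G$-bounded score learner with $1\le G\le E$, there is an instance with two rewards and four responses on which
$$\Pr\big(N_\varepsilon>(C^\star)^kE\big)\ge0.45 .$$

Taking $\alpha=\sqrt\varepsilon$ rules out any bound polynomial in $C^\star$, $1/\varepsilon$ and $1/\alpha$. The proof gives a dilemma. A learner that postpones becoming steerable is slow when $\star$ is worthless. A learner that becomes steerable promptly is exponentially slow when $\star$ is valuable.

This dilemma needs a second reward.

**Theorem 4.** With one reward (so $w\equiv1$), $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1)$, there is a $1$-bounded score learner with $\mathbb E N_\varepsilon=O(K/\alpha+KC^\star/\varepsilon^3)$ on every instance.

## 5 Related Works

**Multi-objective finetuning.** Zero-shot methods interpolate parameters [2] or logits [3, 4], and limits of such interpolation are shown in [1, 4]. Our instance extends the counterexample of [1]. Lee et al. [5] adapt the weighting sampler adversarially for prompt-conditioned models. Theorem 3 limits any such sampler when it is paired with tabular logit conditioning and bounded score updates.

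**Lower bounds for policy gradient.** With one reward, tabular softmax policy gradient converges to the optimum [6], and in bandits it does so even with sampled gradients and any constant step size [7]. Convergence can be exponentially slow in multi-step problems [8]. Shared parameters can cause plateaus [9], and linear features can cause failure from a suitably chosen initialization [10].

The closest result is by Huang et al. [11], who identify *coverage collapse*. They show that tabular REINFORCE with exact gradients can need time exponential in $1/\sqrt\varepsilon$ even at constant coverage. We go further in two ways in the multi-objective setting. Theorem 1 gives nearly maximal regret for an unbounded time as $\alpha\to0$, on one fixed instance that single-reward REINFORCE solves in constant time. Theorem 3 applies to a whole class of adaptive learners, for which the single-reward problem is polynomial.

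**Techniques.** Conservation of the sum of logits is standard (see [8]), as is comparing stochastic iterates with a flow [13]. The monotone functional in Lemma 4 follows an idea of [12]. Lemma 6 is a continuous-time case of the convergence result of [6], included for completeness.

## 6 Conclusion

In the tabular model, multi-task and zero-shot MOFT are incomparable: each fails on an instance that the other solves. At a fixed KL weight, tuning the reward weightings cannot give bounded score learners a polynomial guarantee under unknown coverage. Sampling the KL weight does remove the exponential delay on our instance. It remains open whether similar bounds hold when the logits are nonlinear in the weighting.

## Limitations

Our proofs use logits that are affine in $w$ and updates without coordinate-wise preconditioning. They do not cover attention-layer conditioning, natural gradients, or the Adafactor optimizer used in [1], so they do not contradict its experiments. The constants in Theorems 1 and 2 are not explicit, and $p$ may be very small in terms of $\delta$. Theorem 3 counts all suboptimal iterates and assumes that the learner is not told $C^\star$.

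# Appendices

## A Proofs of the Theorems

We first fix notation for the instance of Section 3.1, always with $p\le1/32$. Write $w=(\frac{1+x}2,\frac{1-x}2)$ with $x\in[-1,1]$. Under $\mathcal Q$, the variable $x$ has density proportional to $(1-x^2)^{\beta-1}$. For $y\ne\star$,
$$w^\top R(y)=\tfrac\delta2\big(1+r_y(x)\big),\qquad r_\pm(x)=\pm x,\quad r_0(x)=c .$$
Let $\pi_y=\pi_\theta(y\mid w)$, and let $(q_+,q_-,q_0)$ be the softmax of $(z_+,z_-,z_0)$. Define
$$F(\theta)=\mathbb E\sum_{y\ne\star}q_yr_y,\qquad F^\star=\mathbb E\max(|x|,c),\qquad \ell(x)=\max(|x|,c)-\sum_{y\neq\star}q_yr_y\ge0 .$$
Put $u_\pm=z_\pm-z_0$. We use two terms.

- $\theta$ is **dormant** if $\sum_y\theta_y=0$ and $\|\theta_\star\|\le1$.
- $\theta$ is **steered with sharpness $s$** if $u_\pm(x)=s_\pm(\pm x-\xi_\pm)$, with $\xi_\pm\in[c/2,3c/2]$ and $s=\min(s_+,s_-)>0$.

The symbol $\lesssim$ hides constants depending only on $\beta$ and $\delta$. The lemmas are stated and proved in Appendix B.

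### A.1 Proof of Theorem 1

We always require $\alpha\log(1/p)\le1$, so that $|\alpha\log\pi_{\rm ref}|\le1$. We have
$$V_{\alpha,w}(\pi)=\mathbb E_\pi\big[(1-\alpha)w^\top R+\alpha\log\pi_{\rm ref}-\alpha\log\pi\big],$$
and $a\log a$ and $a\log^2a$ are bounded on $(0,1]$. Hence an absolute constant $L$ bounds $|J|$, $\|\nabla J\|$, $\|\nabla^2J\|$ and the conditional root mean square of $g_t$. We work on the event of Lemma 5, whose error $\nu$ tends to $0$ with $\kappa$.

**CLP becomes steerable.** Take $s_0$ and $\gamma$ from Lemma 3. By Lemma 2, there is $\varepsilon_0>0$ such that every $\theta$ with $F(\theta)\ge F^\star-\varepsilon_0$ is steered with sharpness at least $s_0$.

By Lemma 4, the gradient flow of $\frac\delta2F$ has $F\ge F^\star-\varepsilon_0/4$ from some time $\tau^\circ$ on. This flow keeps $\theta_\star=0$. Let $t_0$ be the first step with $\tau_{t_0}\ge\tau^\circ$.

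As $p,\alpha\to0$, we have $\nabla J\to\frac\delta2\nabla F$ uniformly on bounded sets. So for small enough $p,\alpha,\kappa$, Lemma 5 gives
$$\|\theta_\star^t\|\le\tfrac14\quad(t\le t_0),\qquad F(\theta^{t_0})\ge F^\star-\varepsilon_0/2 .$$
If $t_0$ does not exist, the first bound holds for all $t$, and every iterate is dormant.

**The iterates stay dormant.** Suppose that $t_1>t_0$ is the first step at which $\theta^{t_1}$ is not dormant, and that $\tau_{t_1}\le e^{\gamma/\alpha}$.

For dormant $\theta$, Lemma 1 gives $\pi_\star\le16p$, and hence $\mathrm{KL}(\pi_\theta\|\pi_{\rm ref})\le\log16$. Therefore
$$\big|J(\theta)-\tfrac\delta2(1+F(\theta))\big|\lesssim p+\alpha .$$
For $t_0\le t<t_1$, inequality (5) of Lemma 5 gives $J(\theta^t)\ge J(\theta^{t_0})-\nu$. Thus $F(\theta^t)\ge F^\star-\varepsilon_0$ when $p,\alpha,\kappa$ are small, and Lemma 3 applies at all these steps.

Inequality (5) also gives $\sum_t\eta_t\|\nabla J(\theta^t)\|^2\le2L+\nu$. By (4), for a constant $C=C(\beta,\delta)$,
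$$\|\theta_\star^{t_1}\|\le\tfrac14+\nu+Cp\sum_{t_0\le t<t_1}\eta_t\big(\|\nabla J(\theta^t)\|^2+e^{-\gamma/\alpha}\big)\le\tfrac14+\nu+Cp\,(2L+\nu+1).$$
This is less than $1$ for small $p$ and $\kappa$, a contradiction.

Now fix such a $p\le\delta/16$. Every dormant iterate has $V_{\alpha,w}\le\delta+16p\le2\delta$ for all $w$. This proves (a).

**RS succeeds.** With $p$ fixed, Lemma 6 gives a time $\Gamma$ after which both unregularized single-reward flows have expected reward at least $1-\delta/8$. Apply Lemma 5 to each expert with failure probability $\delta/2$, decreasing $\alpha_0$ and $\kappa$ as needed. At the first step with $\tau_t\ge\Gamma$, each expert then has expected reward at least $1-\delta/4$.

Regularized value and expected reward differ by at most $\alpha(1+\log(1/p))$. So by (5), the expected reward stays above $1-\delta/2$ at all later steps. Each expert therefore gives $\star$ probability at least $1-\delta$.

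The odds $\sum_{y\ne\star}\pi_y/\pi_\star$ are a sum of exponentials of affine functions of $w$. They are convex in $w$, and hence largest at a vertex. Thus $\pi_\star\ge1-\delta$ for every $w$, and for small $\alpha_0$,
$$V_{\alpha,w}\ge(1-\alpha)(1-\delta)-\alpha\log(1/p)\ge1-2\delta .\qquad\blacksquare$$

### A.2 Proof of Theorem 2

We treat both algorithms together, with $u\equiv1$ in case (a), and let $J$ be the corresponding objective. Let $\theta^{\rm opt}_y=B(R(y)-\bar R)$, where $\bar R$ is the average of the four reward vectors. Then $\|\theta^{\rm opt}\|\le2B$. Put $D=\theta^{\rm opt}-\theta$, whose rows sum to zero.

A KL divergence is at most the largest log-ratio, so $\mathrm{Reg}(\theta,w)\le2\alpha\|D\|$. It therefore suffices to reach and maintain $\|D\|^2\le\delta^2B^2/4$.

**Drift.** Since $1-\alpha_u=\alpha_uuB$,
$$\langle\nabla J(\theta),D\rangle=\mathbb E_{u,w}\big[\alpha_uu^2\operatorname{Var}_y(w^\top D_y)\big],$$
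where $y$ follows the policy conditioned on $(u,w)$.

On the ball $\|D\|\le3B$ we have $|z_y|\le5B$, so each response has probability at least $pe^{-10Bu}$. The variance is then at least $pe^{-10Bu}\sum_y(w^\top D_y)^2$. Hence
$$\langle\nabla J,D\rangle\ge\mu\|D\|^2,\qquad \mu=p\,\lambda_{\min}(\mathbb E\,ww^\top)\,\mathbb E[\alpha_uu^2e^{-10Bu}].$$
In case (a), $\mu\ge e^{-O(1/\alpha)}$. In case (b), restricting to $u\le1/B$ gives $\mu\gtrsim\alpha^3$.

**Noise.** On this ball the scalar signal is at most $2+10B\alpha_uu\le12$ in absolute value, so $\|g_t\|\le17$. Expand $\|D^{t+1}\|^2$ and sum up to the exit time from the ball. The martingale term has variance $O(\kappa B^2)$, and the second-order terms total $O(\kappa)$.

Recall that $B\ge1$. By Doob's inequality, for small $\kappa$ and with probability at least $1-\delta$, all $t'\le t$ up to and including the exit time satisfy
$$\|D^t\|^2\le\|D^{t'}\|^2-2\mu\sum_{t'\le j<t}\eta_j\|D^j\|^2+\delta^2B^2/8 .$$

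Taking $t'=0$ gives $\|D^t\|^2\le5B^2$, so there is no exit. It also shows that if $\tau_t>20/(\mu\delta^2)$, then some $j<t$ has $\|D^j\|^2\le\delta^2B^2/8$. Taking $t'=j$ finishes the proof. $\blacksquare$

### A.3 Proof of Theorem 3

Let $\zeta=\alpha+\sqrt\varepsilon\le2^{-10}$ and $H=e^{1/(3072\zeta)}$. Take $\gamma_0=1/12288$, so that $H=E^{4k}$. Set
$$n=\lceil4^kE\rceil,\qquad p=\frac1{320\,Gn},\qquad T=\lfloor nH\rfloor .$$
Let $\mathcal I_1$ be the instance of Section 3.1 with $\delta=c=1/2$. Let $\mathcal I_0$ be the same instance with $R(\star)=(0,0)$. Then
$$C^\star(\mathcal I_0)\le4,\qquad C^\star(\mathcal I_1)\le1/p\le640\cdot4^kE^2 .$$
Call $\theta$ *good* if its average regret on $\mathcal I_0$ is at most $\varepsilon$.

**Good iterates hide $\star$.** On $\mathcal I_0$, playing the best response deterministically costs at most $\alpha\log4$ in KL penalty. Since $\star$ has reward zero, it follows that
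$$\mathrm{Reg}(\theta,w)\ge\ell(x)/8-2\alpha .$$
Put $\rho=256\zeta\le1/4$. Each interval in Lemma 2 has uniform probability $\rho/4$. If $\theta$ is good, each interval therefore contains a point with regret at most $4\varepsilon/\rho$. At that point,
$$\ell\le32\varepsilon/\rho+16\alpha\le\rho/8 .$$
By Lemmas 2 and 1, every good dormant $\theta$ has $\max_x\pi_\star\le16p/H$. Every dormant $\theta$ has $\max_x\pi_\star\le16p$.

**A fast learner rarely sees $\star$.** Run the learner on $\mathcal I_0$. Let $t_\star$ be the first round in which $\star$ is drawn, and let $t_{\rm bad}$ be the index of the $(n+1)$-st iterate that is not good. Let $m_t=\max_w\pi_{\theta^t}(\star\mid w)$.

We claim that if $t\le t_\star$ and $t<\min(t_{\rm bad},T)$, then $\theta^t$ is dormant and
$$\sum_{j\le t}m_j\le16p\,(n+T/H)\le\frac1{10G}.\tag{1}$$
We use induction on $t$. For $j<t$ we have $y_j\ne\star$, so the $\star$-row of $\psi_j$ has norm at most $m_j$. Thus $\|\theta^t_\star\|\le G\sum_{j<t}m_j\le1$. All of $\theta^0,\dots,\theta^t$ are therefore dormant, and at most $n$ of them are not good. This gives (1).

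The conditions on $t$ are determined before $y_t$ is drawn. Summing conditional probabilities and using (1) gives $\Pr_{\mathcal I_0}(t_\star<\min(t_{\rm bad},T))\le1/10$. The event $\mathcal E=\{t_\star\ge T,\ t_{\rm bad}\ge T\}$ therefore satisfies
$$\Pr\nolimits_{\mathcal I_0}(\mathcal E)\ge\Pr\nolimits_{\mathcal I_0}(N_\varepsilon\le n)-\tfrac1{10}.$$

**Changing the instance.** On $\mathcal E$ the learner does not observe $R(\star)$ in its first $T$ rounds. So $\mathcal E$, with goodness still defined by $\mathcal I_0$, has the same probability under $\mathcal I_1$.

For small $\zeta$,
$$\alpha(1+\log(1/p))\le\zeta\big(1+\log(640\cdot4^k)\big)+2\gamma_0/k\le1/8 .$$
On $\mathcal I_1$, always playing $\star$ thus has value at least $7/8$, while a dormant iterate has value at most $1/2+8p$. On $\mathcal E$, the first $T$ iterates therefore have regret above $1/3$ at every weighting. Hence
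$$\Pr\nolimits_{\mathcal I_0}(N_\varepsilon>n)+\Pr\nolimits_{\mathcal I_1}(N_\varepsilon\ge T)\ge\tfrac9{10},$$
and one of the two terms is at least $0.45$.

Finally, $n\ge C^\star(\mathcal I_0)^kE$. For small $\zeta$ we also have
$$T\ge E^{4k}>(640\cdot4^k)^kE^{2k+1}\ge C^\star(\mathcal I_1)^kE .\qquad\blacksquare$$

### A.4 Proof of Theorem 4

Let $\varepsilon'=\varepsilon/3$ and $n=\lceil B+\log(1/\varepsilon')\rceil$. Let $S$ be the set of responses seen so far.

**The learner.** Whenever it sees a new response $y$, including in round $0$, the learner resets to $\theta=0$ and replays $y$ for $n$ rounds. Each replay records the score $e_y-\pi_{\rm ref}$. With coefficients in $[-1,1]$, it can then form any zero-sum $\theta$ supported on $S$ with $\|\theta\|_\infty\le n$.

Let $\pi^S=\pi_{\rm ref}\,e^{BR\mathbf 1_S}/Z_S$, where $Z_S\ge1$ is the normalizer, and define
$$\tilde\pi=(1-\varepsilon')\pi^S+\varepsilon'\pi_{\rm ref},\qquad \lambda_y=\log\frac{\tilde\pi(y)}{\pi_{\rm ref}(y)}\in[\log\varepsilon',B].$$
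Let $\bar\lambda$ be the average of $\lambda_y$ over $S$. The learner sets $\theta_y=\lambda_y-\bar\lambda$ on $S$ and $\theta_y=0$ elsewhere. It samples from $\pi_\theta$ until it sees a new response.

**Suboptimal rounds explore.** Let $m=\pi_\theta(S^c)$, and suppose that $m\le\varepsilon'^3/(4C^\star)$. We show that the regret is at most $\varepsilon$.

We have $m/(1-m)=e^{\bar\lambda}\pi_{\rm ref}(S^c)/\tilde\pi(S)\ge\varepsilon'\pi_{\rm ref}(S^c)$. So $\pi_{\rm ref}(S^c)\le2m/\varepsilon'$, and $\pi^\star(S^c)\le\varepsilon'^2/2$.

The value $V$ is concave, with $V(\pi^S)\ge\alpha\log Z_S\in[0,1]$ and $V(\pi_{\rm ref})\ge0$. Hence
$$V(\tilde\pi)\ge\alpha\log Z_S-\varepsilon'\ge V(\pi^\star)+\alpha\log\pi^\star(S)-\varepsilon'\ge V(\pi^\star)-2\varepsilon' .$$

The policies $\pi_\theta$ and $\tilde\pi$ have the same conditional laws on $S$ and on $S^c$, and $\tilde\pi(S^c)\le\pi_{\rm ref}(S^c)$. Their total variation distance is therefore at most $2m/\varepsilon'$.

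The gradient of $V$ at $\pi_\theta$ is $(1-\alpha)R-\alpha\theta$ up to a constant. Its oscillation is at most $2+\log(1/\varepsilon')\le2/\varepsilon'$. Concavity now gives $V(\tilde\pi)-V(\pi_\theta)\le4m/\varepsilon'^2\le\varepsilon'$, so the regret is at most $\varepsilon$.

Every suboptimal sampling round thus finds a new response with probability at least $\varepsilon'^3/(4C^\star)$. There are at most $K$ discoveries, so
$$\mathbb EN_\varepsilon\le1+Kn+4KC^\star/\varepsilon'^3 .\qquad\blacksquare$$

## B Supporting Lemmas

**Lemma 1 (Steering suppresses $\star$).** If $\theta$ is dormant, then $\pi_\star\le16p$ for all $x$. If it is also steered with sharpness $s$, then for all $x$ and all $y\ne\star$,
$$\pi_\star\le16p\,e^{-cs/6},\qquad \pi_\star\pi_y\,(1+|z_\star-z_y|)\lesssim p\,e^{-cs/12}.$$

*Proof.* Let $M$ be the maximum of $z_+,z_-,z_0$, and let $d$ be their maximum minus their minimum. Their mean is $-z_\star/3$, and $|z_\star|\le1$. So
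$$\Lambda:=M-z_\star\ge d/3-4/3,\qquad \pi_\star\le4pe^{-\Lambda}\le16pe^{-d/3}.$$
If $\theta$ is steered, then $u_-\le-cs/2$ for $x\ge0$, and $u_+\le-cs/2$ for $x\le0$. Hence $d\ge cs/2$ everywhere.

For the last claim, put $A=M-z_y\ge0$, so that $\pi_y\le e^{-A}$. Since $\Lambda\ge-4/3$, the left side is at most
$$4pe^{-\Lambda-A}(1+A+|\Lambda|)\lesssim pe^{-\Lambda/2}\lesssim pe^{-cs/12}.\qquad\blacksquare$$

**Lemma 2 (Accuracy forces steering).** Let $0<\rho\le c/2$. Suppose that each of the four intervals $\pm[c-\rho,c-\rho/2]$ and $\pm[c+\rho/2,c+\rho]$ contains a point with $\ell\le\rho/8$. Then $\theta$ is steered with sharpness at least $1/\rho$. In particular, this holds when $F^\star-F(\theta)$ is at most $\rho/8$ times the least $\mathcal Q$-mass of the four intervals.

*Proof.* On these intervals the largest $r_y$ exceeds the others by at least $\rho/2$. At the four given points, the best response therefore has $q$-probability at least $3/4$.

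So $u_+<-1$ at a point of $[c-\rho,c-\rho/2]$, and $u_+>1$ at a point of $[c+\rho/2,c+\rho]$. Being affine, $u_+$ has slope at least $1/\rho$ and a zero in $[c-\rho,c+\rho]$. The argument for $u_-$ is symmetric. The last claim follows from $\mathbb E\ell=F^\star-F$. $\blacksquare$

**Lemma 3 (The gradient on $\star$ is second order).** There are $s_0,\gamma>0$, depending only on $\beta$ and $\delta$, such that every dormant $\theta$ that is steered with sharpness $s\ge s_0$ satisfies
$$\|\nabla_{\theta_\star}J\|\lesssim p\,\big(\|\nabla J\|^2+e^{-\gamma/\alpha}\big).$$

*Proof.* Let $d_y=(1-\alpha)w^\top R(y)-\alpha z_y$. Differentiation gives
$$\nabla_{\theta_y}J=\mathbb E\Big[w\sum_{y'}\pi_y\pi_{y'}(d_y-d_{y'})\Big],\qquad |d_y-d_{y'}|\le1+|z_y-z_{y'}| .$$
By Lemma 1,
$$\|\nabla_{\theta_\star}J\|\lesssim pe^{-cs/12}.\tag{2}$$

We next bound $\|\nabla J\|$ from below. By symmetry, assume $s=s_+$. The vector $(1-c,-1-c)$ has norm at most $2$, and its inner product with $w$ is $x-c$. Hence
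$$2\|\nabla J\|\ge\sum_{y\in\{0,-,\star\}}\mathbb E\big[(x-c)\,\pi_+\pi_y\,(d_+-d_y)\big].$$

*The terms $y=\star$ and $y=-$.* The first is $O(e^{-cs/12})$ by Lemma 1. For the second, $\pi_+\pi_-$ is at most both $e^{-|z_+-z_-|}$ and $e^{\min(u_+,u_-)}\le e^{-cs/2}$. Taking the geometric mean of these bounds shows that the term is $O(e^{-cs/4})$.

*The term $y=0$.* Let $\delta'=(1-\alpha)\delta/2\ge\delta/4$. Then
$$(x-c)(d_+-d_0)=\delta'(x-c)^2-\alpha(x-c)u_+\ge\frac{\delta'}2(x-c)^2-\frac{\alpha^2}{2\delta'}u_+^2 .$$
Take $s\ge4/c$. The interval $|x-\xi_+|\le1/s$ then lies in $(0,7/8]$. On it, $|u_+|\le1$, $u_-\le0$ and $\pi_\star\le1/2$, so $\pi_+\pi_0\gtrsim1$. The density of $x$ is bounded above and below on $[-7/8,7/8]$, so
$$\mathbb E[\pi_+\pi_0(x-c)^2]\gtrsim s^{-3}.$$
Also, $\pi_+\pi_0\le e^{-|u_+|}$ everywhere, and $|u_+|\ge s/8$ outside $[-7/8,7/8]$. Thus $\mathbb E[\pi_+\pi_0u_+^2]\lesssim s^{-1}$.

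*Combining.* For positive constants $k_i=k_i(\beta,\delta)$,
$$\|\nabla J\|\ge k_1s^{-3}-k_2\alpha^2s^{-1}-k_3e^{-cs/12}.$$
So there are $s_0,\gamma_1>0$ such that $\|\nabla J\|\gtrsim s^{-3}$ whenever $s_0\le s\le\gamma_1/\alpha$. In this range, $e^{-cs/12}\lesssim s^{-6}\lesssim\|\nabla J\|^2$. For $s>\gamma_1/\alpha$, we have $e^{-cs/12}\le e^{-\gamma/\alpha}$ with $\gamma=c\gamma_1/12$. Now apply (2). $\blacksquare$

**Lemma 4 (The flow solves the three-response problem).** The flow $\dot\theta=\nabla F(\theta)$ with $\theta(0)=0$ satisfies $F\to F^\star$.

*Proof.* Write $z_y=a_y+\sigma_yx$, so that $\|\theta\|^2=2\sum_y(a_y^2+\sigma_y^2)$. Swapping $x\leftrightarrow-x$ and $+\leftrightarrow-$ is an isometry that preserves $F$. The flow therefore keeps $a_+=a_-$, $\sigma_0=0$ and $\sigma_+=-\sigma_-=:\sigma$. Let
$$b=a_0-a_+,\qquad X=|x|,\qquad h=X\tanh(\sigma X),\qquad q=\frac{e^b}{e^b+2\cosh\sigma X}.$$
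Then $F=\mathbb E[(1-q)h+qc]$. After rescaling time by a factor of $4$,
$$\begin{aligned}\dot b&=3\,\mathbb E[q(1-q)(c-h)],\\ \dot\sigma&=\mathbb E[(1-q)X^2\operatorname{sech}^2\sigma X]+\mathbb E[q(1-q)h(h-c)]\ \ge\ \mathbb E[q(1-q)(X^2-ch)].\end{aligned}\tag{3}$$
The inequality uses $X^2\operatorname{sech}^2\sigma X+h^2=X^2$.

**The slope diverges.** Since $\dot\sigma>0$ at $\sigma=0$, we have $\sigma\ge0$ throughout. Since $h\le X$, the function $\Phi=\sigma+cb/3$ satisfies
$$\dot\Phi\ge\mathbb E[q(1-q)(X-c)^2]>0 .$$
The flow has bounded speed. If it returned to a compact set at arbitrarily late times, it would spend infinite time in a larger compact set. Then $\Phi\to\infty$, which is incompatible with those returns. So the flow eventually leaves every compact set for good.

Fix a strip $0\le\sigma\le S$. As $b\to\infty$ in this strip, $q(1-q)=2e^{-b}\cosh(\sigma X)(1+o(1))$ uniformly. Moreover,
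$$\mathbb E[\cosh(\sigma X)(X^2-ch)]=\mathbb E[X^2e^{-\sigma X}]+\mathbb E[X\sinh(\sigma X)(X-c)]\ge e^{-S}\,\mathbb EX^2 .$$
The inequality holds by Chebyshev's association inequality and $\mathbb EX\ge c$. Thus for large $b$ in the strip, $\dot\sigma>0$ and $\dot\sigma\ge k_S|\dot b|$ for some $k_S>0$.

Since $\Phi\ge0$, $b$ is bounded below in the strip. At late times, the flow can therefore be in the strip only with large $b$. It cannot stay there, since $b$ would then be bounded. It cannot re-enter, since $\dot\sigma>0$ there. Hence $\sigma\to\infty$.

**The switch point converges.** Let $\xi$ be $b/\sigma$ clipped to $[0,1]$, and let $W=\mathbb E[q(1-q)]$. Up to absolute constant factors, $q(1-q)$ equals $e^{-|b-\sigma X|}$, which is proportional to $e^{-\sigma|X-\xi|}$ on $[0,1]$.

Since $X$ has full support, its law reweighted by $q(1-q)$ concentrates at $\xi$ as $\sigma\to\infty$, uniformly in $b$. Also $h\to X$ uniformly. So
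$$\dot b=3W\big(c-\xi+o(1)\big).$$
In particular, $\dot b>0$ whenever $b\le0$ at late times, so $b$ is bounded below.

The first integrand of $\dot\sigma$ in (3), divided by $q(1-q)$, is then $X^2\operatorname{sech}^2(\sigma X)(1+2e^{-b}\cosh\sigma X)=O(\sigma^{-2})$. Hence
$$\dot\sigma=W\big(\xi(\xi-c)+o(1)\big).$$

Fix $0<\epsilon<c$. At late times:

- If $b\ge(c+\epsilon)\sigma$, then $\dot b<0<\dot\sigma$.
- If $b\le(c-\epsilon)\sigma$, then $\dot b>\max(\dot\sigma,0)$.

Since $\sigma\to\infty$, neither situation can last forever. The same inequalities prevent the flow from leaving the region between them. Thus $b/\sigma\to c$, so $q\to\mathbf 1\{X<c\}$ almost surely. Dominated convergence gives $F\to F^\star$. $\blacksquare$

**Lemma 5 (Stochastic approximation).** Suppose that $|J|,\|\nabla J\|,\|\nabla^2J\|\le L$, and that $g_t$ has conditional mean $\nabla J(\theta^t)$ and conditional second moment at most $L^2$. Let $\sum_t\eta_t^2\le\kappa$. With probability at least $1-\delta$, for all $t'\le t$,
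$$\Big\|\theta^t-\theta^{t'}-\sum_{t'\le j<t}\eta_j\nabla J(\theta^j)\Big\|\le\nu,\tag{4}$$
$$J(\theta^t)\ge J(\theta^{t'})+\sum_{t'\le j<t}\eta_j\|\nabla J(\theta^j)\|^2-\nu,\tag{5}$$
where $\nu=\nu(\kappa,L,\delta)\to0$ as $\kappa\to0$.

Moreover, fix $\tau$, and let $\vartheta$ be the flow from $0$ of a bounded Lipschitz field $f$. On this event, $\max_{t:\tau_t\le\tau}\|\theta^t-\vartheta(\tau_t)\|$ tends to $0$ as both $\kappa$ and $\sup_{\|\theta\|\le L\tau+1}\|\nabla J-f\|$ do.

*Proof.* Let $\chi_j=g_j-\nabla J(\theta^j)$. The martingales $\sum_j\eta_j\chi_j$ and $\sum_j\eta_j\langle\nabla J(\theta^j),\chi_j\rangle$ have second moments at most $L^2\kappa$ and $L^4\kappa$. Also $\mathbb E\sum_j\eta_j^2\|g_j\|^2\le L^2\kappa$. Doob's and Markov's inequalities bound all three sums uniformly in time. This gives (4).

Summing the smoothness inequality
$$J(\theta^{j+1})\ge J(\theta^j)+\eta_j\langle\nabla J(\theta^j),g_j\rangle-\tfrac L2\eta_j^2\|g_j\|^2$$
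gives (5).

By (4), iterates with $\tau_t\le\tau$ have norm at most $L\tau+\nu$. They satisfy the summed Euler scheme for $f$, with mesh at most $\sqrt\kappa$, up to a vanishing error. The discrete Grönwall inequality gives the last claim. $\blacksquare$

**Lemma 6 (Single-reward flow).** Let $r:\mathcal Y\to[0,1]$ with $r(\star)=1$. Along the gradient flow of the expected reward $\bar r$ in the logits, started from any finite logits, $\bar r\to1$.

*Proof.* Let $l_y$ be the logits and $Z=\sum_ye^{l_y}$. The flow conserves $\sum_yl_y$ and satisfies
$$\tfrac{d}{dt}e^{-l_y}=-(r(y)-\bar r)/Z .$$
If $\int_0^\infty dt/Z$ were finite, every $l_y$ would be bounded below, and hence bounded. Then $Z$ would be bounded, a contradiction. So the integral diverges.

Taking $y=\star$ gives $\int_0^\infty(1-\bar r)\,dt/Z\le e^{-l_\star(0)}$. Since $\bar r$ is nondecreasing, it must tend to $1$. $\blacksquare$
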